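# Quantum Circuit Encodings of Holomorphic Maps without Output Rescaling: The Optimal Exponent in the Number of Encoding Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Aftab, Schwab, Yang and Zech encode polynomial chaos expansions of countably-parametric holomorphic maps in quantum circuits, with uniform approximation rate $1/p-1$. Their linear combination of unitaries returns the target divided by a scale factor. We determine how far this factor can be reduced. We consider maps bounded by one whose holomorphy weights decay like $j^{-1/p}$, $0<p<1$, and circuits with $N$ arccos-encoding gates and unrestricted data-independent gates. Without rescaling, the optimal worst-case uniform error has order $N^{-(1/p-1)}$ for $p>1/5$. For $p\le 1/5$ it has order $N^{-4}$, up to logarithmic factors. For $p<1/5$, the smallest scale factor that restores the rate $1/p-1$ exceeds one by $N^{-4}$, again up to logarithmic factors. The obstruction occurs for a quartic polynomial and for a response surface of a diffusion equation. The upper bounds count encoding gates only.

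## 1 Introduction

Parameterized quantum circuits (PQCs) are studied as surrogates for maps with many parameters, such as response surfaces of PDEs with uncertain inputs. Aftab, Schwab, Yang and Zech [1] treat holomorphic maps $f$ on $\mathcal U=[-1,1]^{\mathbb N}$. They keep $n$ terms of a generalized polynomial chaos (gPC) expansion, implement each by quantum signal processing (QSP), and add them by a linear combination of unitaries (LCU) [2]. The uniform error is $O(n^{-(1/p-1)})$, where $p$ is the summability exponent of the coefficients.

An LCU circuit outputs the expansion divided by a number $\lambda$, typically the $\ell^1$ norm of its coefficients. The main theorems of [1] are stated for the bare expectation value, that is, for $\lambda=1$. Theorem 3.6 there assumes only $\sup|f|\le1$, whereas its proof takes the coefficient norm to be at most one.

The case $\lambda=1$ has a meaning of its own: the output qubit then samples an event of probability close to $(1-f)/2$. In one variable, QSP achieves this for every polynomial bounded by one. We ask whether the gPC rate survives at $\lambda=1$ in countably many variables, and how close to one $\lambda$ can be when it does not.

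### 1.1 Contributions

Let $E_N(f,\lambda)$ be the least uniform error between $f$ and $\lambda$ times the output of a circuit with at most $N$ arccos-encoding gates. Let $\mathcal H_p$ be the class of maps bounded by one with holomorphy weights proportional to $j^{-1/p}$. Both are defined in Section 2. For $0<p<1$, $N\ge2$ and $\delta\ge0$, we prove

$$
\max\{cN^{1-1/p},\,cN^{-4}-\delta\}\le \sup_{f\in\mathcal H_p}E_N(f,1+\delta)\le CN^{1-1/p}+\big(CN^{-4}\log^{18}N-\delta\big)_+ .\tag{1.1}
$$

The optimal exponent without rescaling is therefore

$$\min\{1/p-1,\ 4\}.$$

More generally, reaching a small error $\varepsilon$ at scale $1+\delta$ costs $\varepsilon^{-p/(1-p)}+(\varepsilon+\delta)^{-1/4}$ encoding gates in the worst case, up to constants and a logarithmic factor in the second term. The cost of normalization is thus added to the cost of approximation.

The lower bounds hold at every width and depth. They show that the LCU factor cannot be omitted from the main theorems of [1], even for polynomials bounded by one (Corollary 3.2).

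The principal contribution is the upper bound. It attains fourth order while the circuit reads a number of variables proportional to $N$. Its data-independent unitaries may be very large, so it does not improve the depth bounds of [1].

### 1.2 Example: A Response Surface with Saturated Rate

Consider the model problem of [1, Section 1.2] on an interval:

$$
-(a(\cdot,y)u')'=g\ \text{ in }(0,1),\qquad u(0)=u(1)=0,\qquad a(x,y)=1+\sum_{j=1}^4y_j\psi_j(x).\tag{1.2}
$$

Let $\|\psi_j\|_\infty\le1/8$ and let $G$ be a bounded linear functional. The response surface $f(y)=G(u(\cdot,y))$ has a gPC expansion that converges exponentially in the degree. Proposition 3.3 gives data for which $|f|\le1$ and yet $E_N(f,1)\ge cN^{-4}$.

### 1.3 Related Works

#### 1.3.1 Approximation and Sum-of-Squares Literature

The gPC rates go back to Cohen, DeVore and Schwab [3]. In fixed dimension, the exponent four is known for sum-of-squares certificates of polynomials. Taveira Blomenhofer et al. [4, Theorems 2.10, 2.15, 2.17] obtain it on the cube, with lower bounds from the same Choi–Lam and Motzkin forms that we use. Zhao and Gan [5, Theorems 10.9, 10.10] obtain it on the torus. Our Theorem 3.1 is a version of these lower bounds that allows integral norms, real frequencies and nonpolynomial targets.

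Like [5], our upper bound localizes and then uses a cubic Taylor model. This principle goes back to Fefferman and Phong [6]; see also Zhu and Cartis [7]. The constants in [4, 5] depend on the dimension and the degree, and those results construct certificates rather than circuits. They do not give (1.1). The bisection in our Lemma 3.4 is the Rademacher–Menshov device, familiar from triangular truncation [8].

#### 1.3.2 Quantum Computing Literature

That acceptance probabilities are sums of squares is part of the polynomial method [9, 10]. Uniform amplification [11] reduces a constant scale factor to $1+\delta$, but multiplies the number of queries by $O(\delta^{-1}\log(1/\varepsilon))$. Low [12, Theorem 1.1] compiles suitable multivariate transfer functions at normalization $1+\delta$, with an overhead proportional to $\delta^{-1/2}$. Jing, Wang, Yu and Zhang [13] implement multivariate polynomials with optimal query counts, under a normalization by the coefficient norm or a related mixed norm. The sampling in our Lemma 2.4 follows the Bernoulli factory idea [14].

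### 1.4 Organization

Section 2 fixes the function class and the circuit model and prepares the circuit tools. Section 3 proves the lower bounds, a decomposition of positive cubics, and the upper bound. Section 4 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $|\cdot|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\varrho$ for the product Chebyshev probability measure on $\mathcal U$. Throughout,

$$r=1/p>1,\qquad \theta_j=\arccos y_j\in[0,\pi].$$

Positive constants $c,C$ may change from line to line. They never depend on the circuit or on $N$.

### 2.2 Holomorphy

Fix $\beta>0$ and $K>1$. Put $b_j=\beta j^{-r}$ and $\|z\|_b=\sum_j b_j|z_j|$.

**Definition 2.1.** The class $\mathcal H_p$ consists of the maps $f:\mathcal U\to[-1,1]$, continuous in the product topology, with the following property. For every $n$, the section $f_n(y)=f(y_1,\dots,y_n,0,\dots)$ extends holomorphically, with $|f_n|\le K$, to

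$$\{y+z:\ y\in[-1,1]^n,\ z\in\mathbb C^n,\ \|z\|_b<1\}.$$

After its variables are sorted, every map bounded by one that satisfies [1, Definition 2.2] lies in such a class. Indeed, a decreasing $\ell^p$ sequence is $O(j^{-1/p})$, and a holomorphic map is bounded on some uniform neighborhood of a compact set.

We use Cauchy's estimates in two forms. First, $|\partial_jf_n|\le Kb_j$ on the cube, so

$$\|f-f_n\|_\infty\le Cn^{1-r}.\tag{2.1}$$

Second, let $G$ be holomorphic, possibly vector-valued, with $|G|\le M$ on a ball $\|z\|<R_0$ of any complex norm. Its Taylor polynomial $G_L$ of degree $L$ satisfies

$$|G(z)-G_L(z)|\le2M(\|z\|/R_0)^{L+1}\qquad(\|z\|\le R_0/2).\tag{2.2}$$

### 2.3 Quantum Circuit Design

**Definition 2.2.** A circuit with $N$ encoding gates is a product

$$\mathcal C(y)=V_Ne^{i\theta_{j_N}M_N}V_{N-1}\cdots e^{i\theta_{j_1}M_1}V_0$$

on any finite number of qubits. The $V_k$ are arbitrary unitaries and the $M_k$ are Hermitian with $\|M_k\|\le1$, all independent of $y$. The output is

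$$f_{\mathcal C}=\langle0|\mathcal C^\dagger Z^{(0)}\mathcal C|0\rangle=1-2\pi_{\mathcal C},$$

where the acceptance probability $\pi_{\mathcal C}$ is the probability that the first qubit reads 1. We set $E_N(f,\lambda)=\inf\|f-\lambda f_{\mathcal C}\|_\infty$, over circuits with at most $N$ encoding gates.

This covers the gate $W(y_j)=e^{i\theta_j\sigma_X}$ of [1], its roots and its controlled versions. Our constructions use only controlled $W(y_j)$, whose inverse is obtained by conjugation with $\sigma_Z$.

Intermediate measurements and classical choices can be replaced by controlled unitaries. This adds no encoding gates if all branches use the same sequence $j_1,j_2,\dots$. Convex combinations of acceptance probabilities are obtained by running all the circuits and reporting the answer of a randomly chosen one.

#### 2.3.1 Quantum Signal Processing

We use two standard facts.

**(QSP)** If $T$ is a real trigonometric polynomial of degree at most $D$ with $|T|\le1$ on $\mathbb R$, then $T(\theta_j)$ is the output of a circuit with $D$ encoding gates. Indeed, the Fejér–Riesz theorem gives $(1+T)/2=|P(e^{i\theta})|^2$ with $\deg P\le D$. Every such $P$ bounded by one on the circle is an amplitude of a circuit with $D$ controlled calls [15].

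**(Phase estimation)** For $0<h\le1$ and $0<\zeta\le1/2$, a circuit with $O(h^{-1}\log(1/\zeta))$ encoding gates returns $\hat\theta_j\in[0,\pi]$ such that $|\hat\theta_j-\theta_j|\le h$ with probability at least $1-\zeta$. This follows from [16] by taking a median of repetitions.

The next lemma lets QSP magnify a short interval.

**Lemma 2.3.** Let $0<h\le1$, $\Gamma\ge1$ and $k\in\mathbb N$. Let $g$ be a real-valued finite sum of exponentials with frequencies in $[-1,1]$. Suppose that $|g|\le\Gamma$ on $\mathbb R$ and that $|g(\theta)|\le1$ for $|\theta-\hat\theta|\le2h$. Then there is a real trigonometric polynomial $T$ of degree at most $8k/h+1$ with $|T|\le1$ and

$$|T(\theta)-g(\theta)|\le9\Gamma4^{-k}\qquad(|\theta-\hat\theta|\le h).$$

*Proof.* Let $\kappa$ be the probability density proportional to $(\sin(4t/h)/(4t/h))^{2k}$. The integral of $(\sin x/x)^{2k}$ is at most $4^{1-k}/(2k-1)$ over $|x|>2$, and at least $4/(3\sqrt k)$ over $|x|\le k^{-1/2}$. So $\kappa$ has mass at most $\zeta=3\cdot4^{-k}$ outside $[-h/2,h/2]$. Put

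$$\chi=\kappa*\mathbf 1_{[-3h/2,\,3h/2]},\qquad T_0(\theta)=\sum_{l\in\mathbb Z}g(\theta+2\pi l)\,\chi(\theta+2\pi l-\hat\theta).$$

The Fourier transform of $\kappa$ vanishes outside $[-8k/h,8k/h]$. Hence $T_0$ is a trigonometric polynomial of the stated degree.

At most one $l$ has $|\theta+2\pi l-\hat\theta|\le2h$. The remaining values of $\chi$ are masses of disjoint intervals outside $[-h/2,h/2]$, so they sum to at most $\zeta$. Thus $|T_0|\le1+\Gamma\zeta$. Since $1-\zeta\le\chi\le1$ on $[-h,h]$, we also have $|T_0-g|\le\zeta+\Gamma\zeta$ for $|\theta-\hat\theta|\le h$. Take $T=T_0/(1+\Gamma\zeta)$. ∎

#### 2.3.2 Linear Combination of Unitaries

We need an LCU normalized by a supremum over the complex polydisc.

**Lemma 2.4.** For $j\le n$, let $\xi_j(y)$ be the output of a circuit with $D_j$ encoding gates. Let $P:\mathbb C^n\to\mathbb C^k$ be a polynomial of degree at most $L_j$ in the $j$th variable, with $|P|\le1$ on the closed unit polydisc. Then $|P(\xi)|^2$ is the acceptance probability of a circuit with $2\sum_jL_jD_j$ encoding gates. If $P$ is scalar with real coefficients, then $(1+P(\xi))/2$ is obtained with $\sum_jL_jD_j$ encoding gates.

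*Proof.* Let the unitary $V$ run $L_j$ copies of the $j$th circuit, for every $j$. Its output qubits give independent signs $\epsilon_{j,l}$ with means $\xi_j$.

Form $\tilde P$ from $P$ by replacing each power $z_j^\nu$ with the average of all products of $\nu$ distinct variables among $z_{j,1},\dots,z_{j,L_j}$. Then $\mathbb E\tilde P(\epsilon)=P(\xi)$.

By the Grace–Walsh–Szegő theorem [17], every value of a symmetric multi-affine polynomial at points of a closed disc is also attained at a diagonal point of that disc. Apply this to each scalar projection of $\tilde P$, one block of variables at a time. It gives $|\tilde P(\epsilon)|\le1$.

For the second assertion, measure $\epsilon$ and accept with probability $(1+\tilde P(\epsilon))/2$.

For the first, choose unitaries $U_\epsilon$ on a further register with $\langle i|U_\epsilon|0\rangle=\tilde P_i(\epsilon)$ for $1\le i\le k$. Apply $V$, then $U_\epsilon$ controlled by the output qubits, then $V^\dagger$. The amplitude of $|0\rangle|i\rangle$ is $\mathbb E\tilde P_i(\epsilon)=P_i(\xi)$. Accept on these $k$ states. ∎

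## 3 Approximation Rates at and near Unit Scale

### 3.1 Lower Bounds: Finite-Dimensional Case

The sums of squares of real polynomials of degree at most $k$ form a closed cone. The Choi–Lam and Motzkin forms

$$H_{\rm CL}=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2+y_4^4-4y_1y_2y_3y_4,\qquad H_{\rm M}=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2$$

are nonnegative but are not sums of squares. See [18] for these classical facts.

**Theorem 3.1.** Let $H$ be a form of degree $2k$ in $d$ variables that is not a sum of squares. Let $f:\mathcal U\to[-1,1]$ be continuous, depend only on $y=(y_1,\dots,y_d)$, and satisfy $f=1-H+O(|y|^{2k+1})$ near zero. There is $c>0$ such that, for every circuit with at most $N$ encoding gates, $N\ge1$, every $\lambda\ge1$ and every $s\in[1,\infty]$,

$$(\lambda-1)+N^{d/s}\|f-\lambda f_{\mathcal C}\|_{L^s_\varrho(\mathcal U)}\ge cN^{-2k}.$$

*Proof.* Let $\sigma$ be $N^{2k}$ times the left side. We may assume $\sigma\le1$, so $\lambda\le2$. By Fubini's theorem, we can freeze the variables with $j>d$ without increasing the error norm.

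Write $y_j=\sin t_j$ with $t_j=\pi/2-\theta_j$. Then $\varrho$ becomes the uniform measure on $Q=[-\pi/2,\pi/2]^d$. Let $\Pi$ be the accepting projection and put $a(t)=\sqrt{2\lambda}\,\Pi\,\mathcal C|0\rangle$. This extends to $\mathbb R^d$ as a finite exponential sum with frequencies in $[-N,N]^d$ and $|a|^2\le4$. On $Q$,

$$|a|^2=(\lambda-1)+(1-f)+(f-\lambda f_{\mathcal C}).$$

Set $\Phi(z)=N^ka(z/N)$. Let $e(z)$ be $N^{2k}(f-\lambda f_{\mathcal C})$ evaluated at $t=z/N$, extended by zero outside $NQ$. Then $\|e\|_{L^s(\mathbb R^d)}\le C\sigma$, and

$$|\Phi(z)|^2\le1+C|z|^{2k}+|e(z)|\qquad(z\in\mathbb R^d),\tag{3.1}$$

$$\big||\Phi(z)|^2-H(z)\big|\le\sigma+C|z|^{2k+1}+|e(z)|\qquad(|z|\le1).\tag{3.2}$$

The frequencies of $\Phi$ lie in $[-1,1]^d$, so $\Phi=\Phi*\omega$ for a fixed Schwartz function $\omega$. Differentiate $\omega$ and use $|\Phi|\le1+|\Phi|^2$ with (3.1). This bounds all derivatives of $\Phi$ of order $k+1$ by $C$ on the unit ball $\mathbb B$.

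For $0<h\le1$, let $P$ be the Taylor polynomial of degree $k$ of $\Phi_h(z)=h^{-k}\Phi(hz)$. Then $|\Phi_h-P|\le Ch$ on $\mathbb B$. Suppose that $\sigma\le h^{2k+d+1}$. By (3.2),

$$\big\||\Phi_h|^2-H\big\|_{L^1(\mathbb B)}\le C(h+\sigma h^{-2k-d})\le Ch.$$

In particular $\|\Phi_h\|_{L^2(\mathbb B)}\le C$, and hence $\||P|^2-H\|_{L^1(\mathbb B)}\le Ch$.

But $|P|^2$ is a sum of squares of real polynomials of degree at most $k$, and $H$ has positive distance from that cone. For a sufficiently small fixed $h$ this is a contradiction. Therefore $\sigma>h^{2k+d+1}$. ∎

Since $0\le H_{\rm CL}\le8$ and $0\le H_{\rm M}\le3$ on the cube, we obtain the following.

**Corollary 3.2.** The polynomial $f^*=1-H_{\rm CL}/4$ is bounded by one. Every circuit with at most $N$ encoding gates satisfies

$$\|f^*-f_{\mathcal C}\|_\infty\ge cN^{-4},\qquad \|f^*-f_{\mathcal C}\|_{L^2_\varrho}\ge cN^{-6}.$$

In three variables, $E_N(1-H_{\rm M}/2,\,1)\ge cN^{-6}$.

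These polynomials satisfy the holomorphy assumptions of [1] for every $p$, and $N$ is at most width times depth. Hence, with the encoding of [1] and without a scale factor, the following statements fail even for $|f|\le1$:

- the exponential rate of [1, Theorem 3.5], for $d\ge3$;
- the rate of [1, Theorem 3.3], where $N=O(n\log^3n)$, for $p<1/5$;
- the rates of [1, Theorem 3.6], where $N=O(n^2)$, for $p<1/9$ in $L^\infty$ and for $p<2/25$ in $L^2_\varrho$.

The underlying gPC estimates are unaffected.

**Proposition 3.3.** There are continuous $\psi_j$ with $\|\psi_j\|_\infty\le1/8$, a smooth $g$, and $G\in H^{-1}(0,1)$ such that the response surface of (1.2) satisfies the hypotheses of Theorem 3.1 with $d=4$ and $k=2$.

*Proof.* First, every finite sum $\sum_i\alpha_i/(1-\omega_i\cdot y)$ with $\omega_i\in[-1/8,1/8]^4$ is such a response surface. Choose smooth $v_i$ supported in disjoint closed intervals $I_i\subset(0,1)$, with $\int(v_i')^2=1$. Let $\psi_j=-\omega_{i,j}$ on $I_i$, and let $g=-\sum v_i''$. The solution is $u=\sum v_i/(1-\omega_i\cdot y)$. The functional $G(u)=\sum\alpha_i\int u'v_i'$ gives the required sum.

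For small $\kappa>0$, the positive definite form $H=H_{\rm CL}+\kappa|y|^4$ is still not a sum of squares. Fourth powers of linear forms span the quartic forms, so $H=\sum_lc_l(w_l\cdot y)^4$. Put

$$H_t(y)=\sum_l\frac{c_l(w_l\cdot y)^4}{\prod_{\nu=1}^4(1-\nu t\,w_l\cdot y)}.$$

For small $t>0$, partial fractions show that $H_t$ has the form above. Constants correspond to $\omega_i=0$. Moreover $H_t=H+O(t|y|^5)$ on the cube, so $0\le H_t\le2H$ there for small $t$. Take $f=1-cH_t$ with $c>0$ small. ∎

### 3.2 Positive Cubics as Sums of Holomorphic Squares

The following lemma loses only a logarithm of the dimension. We will apply it to about $N^{2/3}$ variables at once.

**Lemma 3.4.** Let $\Lambda=54\lceil\log_2J\rceil+27$ and $\rho=1/(4\Lambda)$. Let $q$ be a real polynomial of degree at most three with $0<q\le S$ on the closed unit ball of $\mathbb R^J$. There is a holomorphic map

$$\Psi:\{u\in\mathbb C^J:|u|<\rho\}\to\mathbb C^{J+1}$$

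such that $|\Psi|\le9\sqrt S$, and $|\Psi(u)|^2=q(u)$ for real $u$.

*Proof.* **Step 1: removing the affine part.** Let $\varphi(u)=1-\rho^{-2}\sum u_j^2$. On the real ball $|u|<\rho$, the ratio $q/\varphi$ attains a minimum $t\in(0,S]$ at some $u_*$. The cubic $q-t\varphi$ is nonnegative on the whole unit ball and vanishes at $u_*$. Hence

$$(q-t\varphi)(u_*+v)=v^{T}Av+B(v,v,v),\tag{3.3}$$

with $A$ symmetric and $B$ symmetric trilinear.

Comparing $v$ and $-v$ at $|v|=1/2$ shows that $A$ is positive semidefinite. With $\alpha(v)=|A^{1/2}v|$, it also gives

$$|B(v,v,v)|\le2\alpha(v)^2|v|\qquad(v\in\mathbb R^J).\tag{3.4}$$

Averaging (3.3) over $\pm v$ at $|v|=\rho$, where $-\varphi(u_*\pm v)\le3$, gives $\|A\|\le4S/\rho^2$.

**Step 2: a trilinear estimate.** Choose an orthonormal eigenbasis of $A$ with $\alpha(e_1)\ge\dots\ge\alpha(e_J)$. For $a,a'\in\operatorname{span}(e_1,\dots,e_k)$ and $w\in\operatorname{span}(e_k,\dots,e_J)$, we claim that

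$$|B(a,a',w)|\le9\alpha(a)\alpha(a')|w|.\tag{3.5}$$

For $\vartheta>0$, define the norm $\|v\|_\vartheta=\max\{\alpha(v),\vartheta|v|\}$. By (3.4), $|B(v,v,v)|\le2\|v\|_\vartheta^3/\vartheta$. The polarization identity, whose constant is $3^3/3!$, gives

$$|B(a,a',w)|\le9\|a\|_\vartheta\|a'\|_\vartheta\|w\|_\vartheta/\vartheta.$$

Let $\vartheta$ decrease to $\alpha(e_k)$ to obtain (3.5).

**Step 3: factoring the cubic term.** Use coordinates in this basis and write $v^{<k}=\sum_{i<k}v_ie_i$. Define

$$Q_w(v)=3\sum_kw_kB(v^{<k},v^{<k},e_k)+\sum_kw_kv_kB(e_k,\,3v^{<k}+v_ke_k,\,e_k).$$

This is quadratic in $v$ and linear in $w$. Telescoping gives $Q_v(v)=B(v,v,v)$.

By (3.5) and Cauchy–Schwarz, the second sum has modulus at most

$$27\alpha(v)\sum_k|w_k||v_k|\alpha(e_k)\le27\alpha(v)^2|w|.$$

For the first sum, bisect $\{1,\dots,J\}$ repeatedly. There are $\lceil\log_2J\rceil$ generations of intervals $I$ that are split into a left half $I^-$ and a right half $I^+$. For fixed $k$, the intervals $I^-$ with $k\in I^+$ partition $\{1,\dots,k-1\}$. Therefore, with subscripts denoting coordinate restrictions,

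$$\sum_kw_kB(v^{<k},v^{<k},e_k)=\sum_IB\big(v_{I^-},\,2v^{<\min I}+v_{I^-},\,w_{I^+}\big).$$

By (3.5), each term has modulus at most $18\alpha(v)\alpha(v_{I^-})|w_{I^+}|$. By Cauchy–Schwarz, each generation contributes at most $18\alpha(v)^2|w|$. Altogether,

$$|Q_w(v)|\le\Lambda|w|\,v^TAv.$$

The matrix of $Q_w$ thus lies between $\pm\Lambda|w|A$ and annihilates $\ker A$. So it equals $A^{1/2}X(w)A^{1/2}$, where $X(w)$ is symmetric, linear in $w$, and satisfies $\|X(w)\|\le\Lambda|w|$. The complex-linear extension satisfies $\|X(w)\|\le2\Lambda|w|$.

**Step 4: square roots.** For complex $|u|<\rho$, put $v=u-u_*$. Then $|v|<2\rho$ and $\|X(v)\|<1$. Define, by the binomial series,

$$\Psi(u)=\Big(\sqrt t\,\varphi(u)^{1/2},\ (\mathrm{Id}+X(v))^{1/2}A^{1/2}v\Big).$$

For real $u$, (3.3) gives $|\Psi(u)|^2=q(u)$. The matrix square root has norm at most two, and $|A^{1/2}v|\le4\sqrt S$. Hence $|\Psi|^2\le2S+64S<81S$. ∎

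### 3.3 PQC Expression near Unit Scale: Infinite-Dimensional Case

The circuit first estimates its input. Near the estimate, it writes the desired acceptance probability as a constant plus small nonnegative terms, each of which it can implement.

**Theorem 3.5.** Let $0<p<1$. There is $C=C(p,\beta,K)$ such that, for every $N\ge2$, some $\lambda_N$ with

$$0\le\lambda_N-1\le\begin{cases}CN^{1-1/p},&p>1/5,\\ CN^{-4}\log^{18}N,&p\le1/5\end{cases}$$

satisfies $E_N(f,\lambda_N)\le CN^{1-1/p}$ for all $f\in\mathcal H_p$.

*Proof.* It suffices to construct a circuit with $O(n)$ encoding gates for each large $n$. Put $F=(1-f_n)/2$. Both $F$ and $1-F$ take values in $[0,1]$ on the cube and are bounded by $K$ on the complex domain of Definition 2.1. Constants below depend only on $p,\beta,K$.

**Step 1: estimating the input.** Set

$$\ell=\log n,\qquad m=\lfloor n\ell^{-9/2}\rfloor,\qquad J=\lfloor m^{2/3}\rfloor,$$

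and take $\rho\ge c/\ell$ from Lemma 3.4. For $j\le J$, define

$$a_j=\frac{j^{3/2}}{4m},\qquad w_j=\frac{\rho}{3\sqrt{j\ell}},\qquad h_j=\frac{a_jw_j}{2}.$$

For $J<j\le m$, define $h_j=j/m$. For large $n$,

$$a_j\le\frac14,\qquad |w|\le\frac\rho3,\qquad\sum_{j\le J}h_j^{-1}\le Cm\ell^{5/2},\qquad\sum_{J<j\le m}h_j^{-1}\le Cm\ell.\tag{3.6}$$

Estimate each $\theta_j$, $j\le m$, to accuracy $h_j$ with failure probability $n^{-r-1}$. All estimates are accurate with probability at least $1-n^{-r}$. Steps 2–5 describe the branch for a fixed outcome $\hat\theta$.

**Step 2: local coordinates.** For $j\le J$, put

$$(s_j(\theta),\sigma_j)=\begin{cases}(\sqrt2\sin(\theta/2),\ 1),&\hat\theta_j\le\pi/2,\\(\sqrt2\cos(\theta/2),\ -1),&\hat\theta_j>\pi/2.\end{cases}$$

Then $\cos\theta=\sigma_j(1-s_j(\theta)^2)$ and $\hat s_j:=s_j(\hat\theta_j)\in[0,1]$. Define

$$Y_j(u_j)=\sigma_j\big(1-(\hat s_j+a_ju_j)^2\big),\qquad g_j(\theta)=\frac{s_j(\theta)-\hat s_j}{2h_j}.$$

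For $J<j\le m$, define $x_j$ and $d_j$ by

$$[x_j-d_j,\,x_j+d_j]=[-1,1]\cap[\cos\hat\theta_j-2h_j,\ \cos\hat\theta_j+2h_j],$$

so that $h_j\le d_j\le2h_j$. For $m<j\le n$, put $x_j=0$ and $d_j=1$. For all $J<j\le n$, define

$$Y_j(\xi_j)=x_j+d_j\xi_j,\qquad g_j(\theta)=(\cos\theta-x_j)/d_j.$$

Write $\xi'=(\xi_j)_{j>J}$ and $w\xi=(w_j\xi_j)_{j\le J}$. The $Y_j$ form a polynomial map $Y(u,\xi')$, and

$$Y(w\xi,\xi')=(y_1,\dots,y_n)\quad\text{when }\xi_j=g_j(\theta_j)\text{ for all }j.\tag{3.7}$$

Let $\mathcal D$ be the complex set where $|u|\le1$ and $|\xi_j|\le1$ for all $j>J$. Since $(5/4)^2<2$, the map $Y$ sends the real points of $\mathcal D$ into the cube.

For $j\le m$, Lemma 2.3 applies to $g_j$ with $h=h_j$ and $\Gamma=2/h_j\le n^2$. Taking $k=O(\ell)$ and using QSP, we obtain a circuit with $D_j=O(\ell/h_j)$ encoding gates, where $D_j$ does not depend on $\hat\theta$. Its output $T_j(\theta_j)\in[-1,1]$ is within $n^{-r}$ of $g_j(\theta_j)$ whenever $\hat\theta_j$ is accurate. For $j>m$, take $T_j=\cos$ and $D_j=1$.

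**Step 3: a cubic and linear model.** Put $x=Y(0,0)$ and

$$\gamma=\max_{j\le J}a_j\sqrt{b_j},\qquad\tau=2\sum_{j>J}b_j\min\{1,j/m\}.$$

Direct calculation gives

$$\gamma\le Cm^{-\min\{1,r/3\}},\qquad\tau\le\begin{cases}Cm^{-(2r-1)/3},&r>2,\\Cm^{1-r}\log m,&1<r\le2.\end{cases}\tag{3.8}$$

Write $Y(u,\xi')=x+\Delta(u)+\Delta'(\xi')$, separating the coordinates $j\le J$ from the rest. On $\mathcal D$ we have $\|\Delta'\|_b\le\tau$. For every complex $u$, Cauchy–Schwarz gives

$$\|\Delta(u)\|_b\le\sum_{j\le J}b_j(2a_j|u_j|+a_j^2|u_j|^2)\le C\gamma|u|+\gamma^2|u|^2.$$

So $F(x+\Delta(u))$ is holomorphic and bounded by $K$ for $|u|<c/\gamma$. Let $q$ be its cubic Taylor polynomial. By (2.2), for $|u|\le1$,

$$|F(x+\Delta(u))-q(u)|\le C\gamma^4,\qquad|q(u)-F(x)|\le C\gamma.$$

Put $t_j=d_j\partial_jF(x)$ for $j>J$, so that $\sum|t_j|\le K\tau$. By Cauchy's estimate, the second derivative of $F$ is bounded with respect to $\|\cdot\|_b$ within distance $1/2$ of $x$. Thus, on $\mathcal D$,

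$$\Big|F(x+\Delta+\Delta')-F(x+\Delta)-\sum_{j>J}t_j\xi_j\Big|\le C(\gamma+\tau)\tau.$$

By (3.8), we can fix $k_0\ge3$, independent of $n$, with $(\gamma+\tau)^{k_0+1}=O(n^{-r})$. Let $\hat F$ be the Taylor polynomial of $F$ at $x$ of degree $k_0$. By (2.2),

$$|F\circ Y-\hat F\circ Y|\le C(\gamma+\tau)^{k_0+1}\quad\text{on }\mathcal D.$$

Define the real polynomial $R$, of degree at most $2k_0$, and the number $\eta$ by

$$R=\hat F\circ Y-q-\sum_{j>J}t_j\xi_j,\qquad\eta=C_0\big(\gamma^4+(\gamma+\tau)\tau\big).$$

For a sufficiently large constant $C_0$, the preceding estimates give

$$|R|\le\eta,\qquad\Big|F\circ Y-q-\sum_{j>J}t_j\xi_j\Big|\le\eta\qquad\text{on }\mathcal D.\tag{3.9}$$

The number $\eta$ depends on neither $f$ nor $\hat\theta$. Set $\lambda=1+6\eta$.

**Step 4: a nonnegative decomposition.** Suppose first that $F(x)\le1/2$. Let $\mu$ be the minimum of $q$ on the real unit ball. Evaluate (3.9) at a minimizer and at $\xi_j=-\operatorname{sgn}t_j$. Since $F\ge0$ on the cube and $\mu\le F(x)$,

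$$\omega_0:=\mu-\sum_{j>J}|t_j|+\eta\in[0,\tfrac12+\eta].$$

We have the identity

$$\hat F\circ Y+3\eta=\omega_0+(q-\mu+\eta)+\sum_{j>J}|t_j|\big(1+\xi_j\operatorname{sgn}t_j\big)+(\eta+R).\tag{3.10}$$

On the real unit ball, the cubic $q-\mu+\eta$ is positive and at most $S=C\gamma+\eta$. Let $\Psi$ be the map given for it by Lemma 3.4. By (3.6), $\Psi(w\xi)$ is holomorphic on the polydisc of radius two. Let $P(\xi)$ be its Taylor polynomial of degree $L=\lceil r\log_2n\rceil$.

By (2.2), $|P|\le18\sqrt S$ on the closed unit polydisc, and

$$|P(\xi)|^2=q(w\xi)-\mu+\eta+O(n^{-r})\qquad(\xi\in[-1,1]^n).\tag{3.11}$$

**Step 5: the circuit.** Let $\xi_j=T_j(\theta_j)$. Lemma 2.4 provides the acceptance probabilities below. We mix them with the indicated weights, and reject with the remaining probability.

| Acceptance probability | Weight |
|---|---|
| $1$ | $\omega_0/\lambda$ |
| $\lvert P(\xi)\rvert^2/(324S)$ | $324S/\lambda$ |
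| $(1+\xi_j\operatorname{sgn}t_j)/2$, for each $j>J$ | $2\lvert t_j\rvert/\lambda$ |
| $(1+R(w\xi,\xi')/\eta)/2$ | $2\eta/\lambda$ |

The weights sum to at most $1/2+3\eta+324S+2K\tau$, which is less than one for large $n$. By (3.10) and (3.11), the mixture accepts with probability

$$\frac{F(Y(w\xi,\xi'))+3\eta}{\lambda}+O(n^{-r}).\tag{3.12}$$

If $F(x)>1/2$, apply the construction to $1-F$ and negate the answer. This again gives (3.12), because

$$1-\frac{1-F+3\eta}{1+6\eta}=\frac{F+3\eta}{1+6\eta}.$$

The map $\xi\mapsto F(Y(w\xi,\xi'))$ is Lipschitz on $[-1,1]^n$ in the maximum norm, with constant $C$. So, by (3.7), accurate estimates give $F(Y(w\xi,\xi'))=F(y)+O(n^{-r})$. Averaging over $\hat\theta$ yields

$$\pi_{\mathcal C}=\frac{F+3\eta}{\lambda}+O(n^{-r}),\qquad\text{hence}\qquad\lambda f_{\mathcal C}=f_n+O(n^{-r}),$$

uniformly in $y$. By (2.1), $\|f-\lambda f_{\mathcal C}\|_\infty\le Cn^{1-r}$.

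**Step 6: gate count and scale.** We run all components of the mixture in every branch, so all branches use the same sequence of variables. The circuit for $T_j$, or its inverse, is used $O(\ell)$ times if $j\le J$ and $O(1)$ times otherwise. Including phase estimation, (3.6) bounds the number of encoding gates by

$$C\ell^2\sum_{j\le J}h_j^{-1}+C\ell\sum_{J<j\le m}h_j^{-1}+Cn\le Cm\ell^{9/2}+Cn=O(n).$$

It remains to bound $\lambda-1=6\eta$. For $1<r\le2$, (3.8) gives $\eta\le Cm^{1-r-c}$ with $c>0$. For $r>2$, it gives

$$\eta\le Cm^{-\nu},\qquad\nu=\min\Big\{4,\ \frac{4r}3,\ \frac{2r+2}3,\ r-\frac13\Big\}.$$

If $r<5$, the exponent exceeds $r-1$ in both cases, so $\eta\le Cn^{1-r}$. If $r\ge5$, then $\nu=4$, so $\eta\le Cn^{-4}\ell^{18}$. ∎

### 3.4 The Optimal Exponent

**Theorem 3.6.** For $0<p<1$, the bounds (1.1) hold for all $N\ge2$ and $\delta\ge0$, with constants depending only on $p,\beta,K$. In particular,

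$$\sup_{f\in\mathcal H_p}E_N(f,1)=\Theta(N^{1-1/p})\qquad(p>1/5),$$

$$cN^{-4}\le\sup_{f\in\mathcal H_p}E_N(f,1)\le CN^{-4}\log^{18}N\qquad(p\le1/5).$$

*Proof.* For the upper bound, take the circuit of Theorem 3.5. If $1+\delta\ge\lambda_N$, mix it with a fair coin to multiply its output by $\lambda_N/(1+\delta)$. Otherwise keep the circuit, which increases the error by at most $\lambda_N-1-\delta$.

For the lower bound, the maps $1-c_1H_{\rm CL}$ and $c_1\sum_jb_jy_j$ belong to $\mathcal H_p$ for small $c_1>0$, because $K>1$. Theorem 3.1 with $s=\infty$ gives the bound $cN^{-4}-\delta$ for the first map.

For the second, a circuit with at most $N$ encoding gates depends on at most $N$ coordinates. Set all the other coordinates to $1$, and then to $-1$. One of the two errors is at least $c_1\sum_{j>N}b_j\ge cN^{1-r}$. ∎

## 4 Conclusions and Extensions

Measured in encoding gates, the uniform gPC rate of [1] holds on $\mathcal H_p$ without output rescaling when $p>1/5$, and fails when $p<1/5$. In the latter range, additional holomorphy does not raise the exponent above four. A rescaling by $1+O(N^{-4}\log^{18}N)$ restores the full rate, while a rescaling by $1+o(N^{-4})$ does not.

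Three questions remain open here. The logarithmic factor for $p\le1/5$ has not been optimized. The data-independent part of our circuit involves minimizing a cubic in many variables, and we do not know whether the same rates are possible with nearly linear total gate count. Finally, Corollary 3.2 caps the mean-square exponent without rescaling at six, but does not determine its optimal value.
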